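# THE LEAST CURVATURE OF INTEGRALITY PENALTIES WITH $k$ VARIABLES PER TERM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear integer program over a box can be solved by adding a nonnegative penalty that vanishes at the integer points, minimizing globally, and rounding. The usual penalties are sums of one-variable terms, and their curvature grows linearly with the dimension $n$. This paper determines how much is gained by allowing $k\le n$ variables in each term. Suppose that the objective is $L$-Lipschitz, that every non-optimal integer point is worse than the optimum by at least $m\le L/6$, and that each variable takes at least three values. With Lipschitz constants and curvature measured in the maximum norm, the least curvature of a penalty that works for all such objectives is
$$\frac{L^2}{m}\Big(1+\frac{n}{k^2}\Big)\ln 2k$$
up to absolute constant factors. We also give matching upper and lower bounds for nonsmooth penalties, for boxes with 0–1 variables, and for limited cancellation among the terms.

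*Key words:* Integer programming, Global minimization, Penalty function, Partial separability, Markov inequality.

## 1. Introduction

Penalties that replace integrality constraints have a long history (see Raghavachari [1969], Ge and Huang [1989], Lucidi and Rinaldi [2010]). Zhang, Gao and Zhu [1999] treated objectives $f$ that are only $L$-Lipschitz in the maximum norm. They proved that $\mu\sum_i|\sin\pi x_i|$ is exact for $\mu>L/2$. They also proved that $\mu\sum_i\sin^2\pi x_i$ gives an optimal point after rounding for $\mu>\max(8\max|f|,\,L^2/(16m))$, where $m$ separates the distinct values of $f$ at integer points. The Lipschitz constant of the first penalty is at least of order $nL$. The curvature of the second, meaning the Lipschitz constant of its gradient from the maximum norm to the dual norm, is at least of order $nL^2/m$. Curvature controls the error of linearization over a box, so it is natural to ask how far it can be lowered by letting each term involve $k$ variables.

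Two lines of work come closest to this question. With no limit on $k$, log-sum-exp smooths a maximum at a cost of order $\ln n$ (Nesterov [2005]), and this order cannot be improved (see Bentkus [1990], Epasto, Mahdian, Mirrokni and Zampetakis [2020], Samakhoana and Grimmer [2025]). With no smoothness requirement, Nisan and Szegedy [1994] showed by Markov's inequality that approximating the Boolean OR needs degree of order $\sqrt n$. Its tradeoff between degree and weight was studied by Servedio, Tan and Thaler [2012], Bogdanov and Williamson [2017], and Bogdanov, Mande, Thaler and Williamson [2019]. Matoba, Dimitriadis and Fleuret [2022] approximated a maximum by combinations of maxima of fewer variables. In units of $L^2/m$, the two methods lead to lower bounds of order $\ln n$ and $n/k^2$ for our problem.

We show that the true order is $(1+n/k^2)\ln 2k$, provided that $m\le L/6$ and each variable takes at least three values. For $k=n^\gamma$ with fixed $0<\gamma<1/2$, this is the product of the two bounds above. The lower bound comes from a Markov inequality with a logarithmic gain. It holds for a single objective and survives the use of auxiliary variables. The upper bound comes from a soft maximum with $k$ variables per term.

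Section 2 sets up the problem and settles the nonsmooth case, where the method of Nisan and Szegedy gives the right lower bound. Section 3 contains the main result. Section 4 allows 0–1 variables. Section 5 determines how much cancellation among the terms the gain $k^2$ requires. Section 6 gives examples.

## 2. Nonsmooth Case

Let $X\subset R^n$ be a box with integer vertices and sides of positive length, and let $X_I=X\cap Z^n$. We write $\|\cdot\|$ for the maximum norm, $d(x)$ for the distance from $x$ to $X_I$, and $\lambda(g)$ for the least Lipschitz constant of $g$, both in this norm. A *penalty* is a continuous function $P\ge0$ on $X$ that vanishes on $X_I$. We compare the problems
$$(UP)_I\ \begin{cases}\min & f(x)\\ \text{s.t.} & x\in X_I,\end{cases}\qquad\qquad (UP_P)\ \begin{cases}\min & f(x)+P(x)\\ \text{s.t.} & x\in X.\end{cases}$$

Throughout the paper, $0<m\le L/6$ and $\rho=2m/L$. Let $\mathcal F$ be the class of functions $f$ with $\lambda(f)\le L$ whose value at every non-optimal point of $X_I$ exceeds the optimal value $f^*$ of $(UP)_I$ by at least $m$.

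**Definition 2.1.** *A penalty $P$ is exact for $f$ if the two problems have the same optimal solutions. It is valid for $f$ if every integer point nearest to an optimal solution of $(UP_P)$ is optimal for $(UP)_I$. A function has order $k$ if it is a finite sum of terms, each depending on at most $k$ variables.*

An exact penalty is valid. For a positive integer $k$ we put
$$K=\min(n,k^2).$$
After an integer translation we may assume that $[0,1]^n\subseteq X$ and that $0$ is interior to every side of length at least 2. We denote by $e_i$ the unit vectors, by $\mathbf 1$ the vector of ones, and by $\mathbf 1_T$ the indicator vector of $T\subseteq\{1,\dots,n\}$.

The first lemma is the argument of Zhang, Gao and Zhu [1999], stated for a general penalty.

**Lemma 2.1.** *If a penalty satisfies $P(x)>Ld(x)-m$ on $X$, it is valid for all $f\in\mathcal F$. If it satisfies $P(x)>Ld(x)$ on $X\setminus X_I$, it is exact for all $f\in\mathcal F$.*

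*Proof.* Let $x$ solve $(UP_P)$ and let $z$ be a nearest integer point. Then $z\in X_I$ and
$$f^*\ge f(x)+P(x)\ge f(z)-Ld(x)+P(x).$$
In the first case $f(z)<f^*+m$, so $z$ is optimal. In the second case $x\notin X_I$ would give $f(z)<f^*$. So all solutions of $(UP_P)$ lie in $X_I$, where the two objectives agree. □

All our lower bounds use the objective
$$f_0(x)=\min\big\{m,\ \ L\|x-\mathbf 1\|,\ \ L\,\big|\,\|x\|-\rho\,\big|-m\big\}.$$

**Lemma 2.2.** *The function $f_0$ belongs to $\mathcal F$ and takes only the values $0$ and $m$ on $X_I$. Every penalty valid for $f_0$ satisfies*
$$P(\rho e_i)>m,\qquad i=1,\dots,n. \tag{2.1}$$

*Proof.* Clearly $\lambda(f_0)\le L$. The third expression in the minimum equals $m$ at $0$, and is at least $L-3m\ge m$ at the other integer points. So $f_0(\mathbf 1)=0$, and $f_0=m$ on the rest of $X_I$. If $\|x\|\ge1/2$, the third expression is at least $L/2-3m\ge0$, so $f_0(x)\ge0$.

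Let $P$ be valid. Every solution of $(UP_P)$ lies within $1/2$ of $\mathbf 1$, so the optimal value is nonnegative. Since $\rho\le1/3$, the point $\rho e_i$ is not a solution. Hence $0<f_0(\rho e_i)+P(\rho e_i)=-m+P(\rho e_i)$. □

We next use symmetrization, which goes back to Minsky and Papert [1969]. For a real function $a$ on the subsets of $\{1,\dots,n\}$, regarded as 0–1 vectors, put
$$\hat a(p)=\sum_T a(T)\,p^{|T|}(1-p)^{n-|T|}.$$
This is the mean of $a(T)$ when each index enters $T$ independently with probability $p$. Note that $\hat a'(0)=\sum_i\big(a(\{i\})-a(\emptyset)\big)$.

**Lemma 2.3.** *If $a$ has order $k$ and $|a|\le M$, then*
$$|\hat a'(0)|\le 2KM,\qquad |\hat a'(p)|\le M\sqrt{\frac{K}{p(1-p)}}\quad(0<p<1). \tag{2.2}$$

*Proof.* The polynomial $\hat a$ has degree at most $k$ and is bounded by $M$ on $[0,1]$. With $k^2$ in place of $K$, (2.2) consists of the inequalities of Markov and Bernstein for this interval (see Borwein and Erdélyi [1995]).

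With $n$ in place of $K$, the first inequality follows from the formula for $\hat a'(0)$. The second follows by Cauchy–Schwarz from $p(1-p)\hat a'(p)=E\,[a(T)(|T|-np)]$. □

**Lemma 2.4.** *There is a polynomial $\Psi$ of degree at most $k$ such that $\Psi(0)=0$, $\Psi'\ge0$ on $[0,n]$, $\Psi'\ge1$ on $[0,n/K]$, and*
$$\Psi(n)\le 41\,\frac nK,\qquad \int_0^n s\,|\Psi''(s)|\,ds\le 255\,\frac nK .$$

*Proof.* We integrate the Jackson kernel. Let $r$ be the largest integer with $2r-1\le\sqrt K$, and let $A=n/r^2$. Since $r\le\sqrt K<3r$, we have $n/K\le A\le 9n/K$. For $0\le\alpha\le\pi/2$ put $s=n\sin^2\alpha$ and $D(\alpha)=\sin r\alpha/(r\sin\alpha)$. Then
$$D^2=\frac1{r^2}\sum_{i,j=1}^r\cos 2(i-j)\alpha \tag{2.3}$$
is a polynomial of degree $r-1$ in $s$. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\frac94D^4$. Its degree is $2r-1\le k$.

For integers $l$ we have $\cos2l\alpha\ge1-2l^2\sin^2\alpha$, and the mean of $(i-j)^2$ in (2.3) is $(r^2-1)/6$. So $D^2\ge1-s/(3A)$, which gives $\Psi'\ge1$ on $[0,A]$. Also $D^2\le\min(1,A/s)$, which gives $\Psi(n)\le\frac92A$.

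Finally, $|D|\sin\alpha\le1/r$ and $|D'|\sin\alpha=|\cos r\alpha-D\cos\alpha|\le2$. By (2.3), $\int_0^{\pi/2}D^2d\alpha=\pi/(2r)$. Therefore
$$\int_0^n s|\Psi''|\,ds=9n\int_0^{\pi/2}\sin^2\alpha\,|D|^3|D'|\,d\alpha\le\frac{18n}{r}\cdot\frac{\pi}{2r}=9\pi A.$$
The stated bounds follow from $A\le9n/K$. □

**Theorem 2.1.** *(i) Every penalty of order $k$ that is valid for $f_0$ has $\lambda(P)>Ln/(2K)$.*

*(ii) There is a penalty of order $k$, exact for all $f\in\mathcal F$, with $\lambda(P)\le130\,Ln/K$.*

*Proof.* (i) Let $\lambda=\lambda(P)$ be finite. The function $a(T)=P(\rho\mathbf 1_T)-\lambda\rho/2$ has order $k$ and satisfies $|a|\le\lambda\rho/2$. By (2.1) and (2.2), $nm<\hat a'(0)\le K\lambda\rho$, which is the claim.

(ii) For $y\ge0$ take the extension of Lovász [1983],
$$G(y)=\int_0^\infty\Psi\Big(\sum_{i=1}^n 1_{\{y_i>t\}}\Big)dt .$$
Expanding the powers of the sum shows that $G$ has order $k$. Since $\Psi\ge1$ on $[1,n]$, we have $G(y)\ge\max_iy_i$. Moreover $G$ is nondecreasing in each variable, and $G(y+c\mathbf 1)=G(y)+c\Psi(n)$ for $c\ge0$. Hence $\lambda(G)\le\Psi(n)$.

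Put $P(x)=L\,G(|\sin\pi x_1|,\dots,|\sin\pi x_n|)$. Then $\lambda(P)\le41\pi Ln/K$. Since $\max_i|\sin\pi x_i|\ge2d(x)$, Lemma 2.1 shows that $P$ is exact. □

## 3. Smooth Case

The *curvature* $\beta(P)$ of a differentiable function is the least $\beta\in[0,\infty]$ such that
$$\|\nabla P(x)-\nabla P(y)\|_1\le\beta\|x-y\|$$
on its domain. It satisfies
$$|P(y)-P(x)-\nabla P(x)^T(y-x)|\le\tfrac12\beta(P)\|y-x\|^2. \tag{3.1}$$
For a $C^2$ function, $\beta(P)$ is the supremum of $|\xi^T\nabla^2P(x)\eta|$ over all $x$ and all $\|\xi\|,\|\eta\|\le1$. So for $C^2$ functions $G$ and $g=(g_1,\dots,g_l)$ the chain rule gives
$$\beta(G\circ g)\le\beta(G)\max_i\lambda(g_i)^2+\lambda(G)\max_i\beta(g_i). \tag{3.2}$$

The next lemma gains a logarithm over Markov's inequality. The idea is that a short random walk hardly changes the mean of a smooth function. Yet it moves the parameter $p$ from the endpoint $0$ into the interior, where Bernstein's stronger inequality applies. For $k=n$ the lemma is a quantitative form of the flatness of smooth functions on $c_0$ found by Hájek [1998].

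**Lemma 3.1.** *If $R$ has order $k$ and finite curvature $\beta$ on $[0,\rho]^n$, then*
$$\Big|\sum_{i=1}^n\big(R(\rho e_i)-R(0)-\rho\,\partial_iR(0)\big)\Big|\le 6\beta\rho^2\,\frac{K}{\ln 4K}.$$

*Proof.* Subtracting an affine function, we may assume that $R(0)=0$ and $\nabla R(0)=0$. Then $|R|\le\beta\rho^2/2$ and $\|\nabla R\|_1\le\beta\rho$.

Let $N\ge2$ be an integer and $h=\rho/N$. Define a walk by $Z^0=0$ and $Z^1=h$, and for $1\le t<N$ as follows. If $Z^t>0$, then $Z^{t+1}=Z^t\pm h$ with equal probabilities. If $Z^t=0$, then $Z^{t+1}=0$. Thus $0\le Z^t\le th\le\rho$, and
$$\theta:=\Pr(Z^N=\rho)=2^{1-N}.$$
Take independent copies $Z_1,\dots,Z_n$. Let $Y_T^t$ be the vector whose $i$-th coordinate is $\rho$ for $i\in T$ and $Z_i^t$ otherwise. Put
$$a(T)=R(Y^0_T),\qquad b(T)=E\,R(Y_T^N),\qquad c(T)=E\big[R(Y^N_T)\ \big|\ Z_i^N<\rho\text{ for all }i\big].$$
All three functions have order $k$.

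The first step of the walk changes $R(Y_T^t)$ by at most $\beta\rho h$. Each later step has norm at most $h$ and conditional mean zero, so by (3.1) it changes $E\,R(Y_T^t)$ by at most $\beta h^2/2$. Hence
$$|a-b|\le\frac{3\beta\rho^2}{2N},\qquad |c|\le\frac{\beta\rho^2}{2}. \tag{3.3}$$

Now let each index enter $T$ independently with probability $p$. The coordinates of $Y^N_T$ are then independent. Each equals $\rho$ with probability $\theta+(1-\theta)p$, and otherwise has the law of $Z^N$ conditioned on $Z^N<\rho$. Therefore $\hat b(p)=\hat c(\theta+(1-\theta)p)$, and
$$\sum_iR(\rho e_i)=\hat a'(0)=(\hat a-\hat b)'(0)+(1-\theta)\,\hat c\,'(\theta).$$
Apply the first inequality of (2.2) to $a-b$ and the second to $c$. By (3.3),
$$\Big|\sum_iR(\rho e_i)\Big|\le\beta\rho^2\Big(\frac{3K}{N}+\frac12\sqrt{2^{N-1}K}\Big).$$

Choose $N=2+\lfloor\frac12\log_2K\rfloor$. Then $N\ge\ln(4K)/(2\ln2)$ and $2^{N-1}\le2\sqrt K$. Using $\ln y\le\frac4e\,y^{1/4}$, we bound the last bracket by
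$$\frac{(6\ln2)K}{\ln4K}+\frac{K}{(4K)^{1/4}}\le\Big(6\ln2+\frac4e\Big)\frac K{\ln4K}<\frac{6K}{\ln4K}.\qquad\square$$

For the upper bound we replace the indicators in Theorem 2.1 by logistic functions. This gives a soft maximum of order $k$.

**Lemma 3.2.** *There is a $C^\infty$ function $H$ of order $k$ on $R^n$, nondecreasing in each variable, such that $H(0)=0$,*
$$\lambda(H)\le41\,\frac nK,\qquad\beta(H)\le300\,\frac nK,$$
*and*
$$H(z)\ge\tfrac14\big(\max_iz_i-\ln4K\big)\quad\text{for all }z\ge0. \tag{3.4}$$

*Proof.* Let $u(t)=1/(1+e^{-t})$, so that $0<u'\le u$ and $|u''|\le u'$. With $\Psi$ from Lemma 2.4, put
$$\sigma(t,z)=\sum_{i=1}^nu(z_i-t),\qquad H(z)=\int_{-\infty}^{\infty}\big[\Psi(\sigma(t,z))-\Psi(\sigma(t,0))\big]dt.$$
Writing $\Psi(s)=\sum_{l=1}^kc_l(s/n)^l$, we have
$$H(z)=\sum_{l=1}^k\frac{c_l}{n^l}\sum_{i_1,\dots,i_l=1}^nM_l(z_{i_1},\dots,z_{i_l}),\qquad M_l(y)=\int_{-\infty}^\infty\Big[\prod_{a=1}^lu(y_a-t)-u(-t)^l\Big]dt. \tag{3.5}$$
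The last integrand and its derivatives in $y$ are $O(e^{-|t|})$, locally uniformly in $y$. So $H$ is smooth and has order $k$. It is nondecreasing because $\Psi$ and $u$ are.

Fix $z$. As $t$ increases, $\sigma$ decreases from $n$ to $0$. Put $v=-\partial_t\sigma=\sum_iu'(z_i-t)$, so that $0<v\le\sigma$. Substituting $s=\sigma$ gives
$$\|\nabla H(z)\|_1=\int\Psi'(\sigma)\,v\,dt=\Psi(n).$$
In the same way, for $\|\xi\|,\|\eta\|\le1$,
$$|\xi^T\nabla^2H(z)\eta|\le\int\big(|\Psi''(\sigma)|v^2+\Psi'(\sigma)v\big)dt\le\int_0^n\big(s|\Psi''(s)|+\Psi'(s)\big)ds\le300\,\frac nK .$$

Let $z\ge0$. The integrand defining $H$ is then nonnegative. If $\ln4K\le t\le z_i$ for some $i$, then $u(-t)\le1/(4K)$ and $u(z_i-t)\ge1/2$. Hence
$$\sigma(t,0)+\tfrac14\le\min\{\sigma(t,z),\,n/K\}.$$
Since $\Psi'\ge1$ on $[0,n/K]$, the integrand is at least $1/4$ for these $t$. This proves (3.4). □

For real $\kappa\ge1$ write
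$$\Gamma(n,\kappa)=\frac{L^2}{m}\cdot\frac{n\ln4\kappa}{\kappa}.$$
For $k\le n$, the quantity $\Gamma(n,K)$ agrees with $(L^2/m)(1+n/k^2)\ln2k$ up to absolute constant factors.

**Theorem 3.1.** *(i) If every side of $X$ has length at least 2, then every differentiable penalty of order $k$ that is valid for $f_0$ has*
$$\beta(P)>\Gamma(n,K)/24 .$$

*(ii) For every $X$ there is a $C^\infty$ penalty of order $k$ with $P(x)>Ld(x)-m$, hence valid for all $f\in\mathcal F$, such that*
$$\beta(P)\le7000\,\Gamma(n,K),\qquad\lambda(P)\le260\,Ln/K .$$

*Proof.* (i) The origin is an interior minimizer of $P$, so $\nabla P(0)=0$. By (2.1) and Lemma 3.1, $nm<6\beta(P)\rho^2K/\ln4K$. Now substitute $\rho=2m/L$.

(ii) Let $g(y)=\sqrt{1+y^2}-1$. For $q>0$ let $\varphi(t)=g(q\sin\pi t)$. From $g(y)\ge|y|-1$, $|g'(y)|\le\min(1,|y|)$ and $0<g''\le1$ we obtain
$$\max_i\varphi(x_i)\ge2q\,d(x)-1,\qquad|\varphi'|\le\pi q,\qquad|\varphi''|\le\pi^2q^2. \tag{3.6}$$
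Take $q=(L/m)\ln4K$ and
$$P(x)=\frac{2L}{q}\,H\big(\varphi(x_1),\dots,\varphi(x_n)\big).$$
This is a smooth penalty of order $k$. By (3.4), (3.6) and $\ln4K>1$,
$$P(x)\ge Ld(x)-\frac{L(1+\ln4K)}{2q}>Ld(x)-m .$$
By (3.2), $\beta(P)\le2\pi^2(300+41)Lqn/K\le7000\,\Gamma(n,K)$. Also $\lambda(P)\le82\pi Ln/K$. □

**Remark 1.** Auxiliary variables do not avoid the lower bounds. Suppose that $P(x)=\min_yQ(x,y)$ is a penalty valid for $f_0$, and that each $Q(\cdot,y)$ has order $k$. Choose $y_0$ with $Q(0,y_0)=0$. Then $Q(\cdot,y_0)$ is nonnegative, vanishes at $0$ and satisfies (2.1). The proofs of Theorems 2.1(i) and 3.1(i) use no other property of a valid penalty, so their bounds apply to $Q(\cdot,y_0)$.

**Remark 2.** The kinks of $f_0$ are not essential. Choose a smooth $L$-Lipschitz function $\psi$ of one variable with $\psi(1)=0$, $\psi=m$ at the other integers, $\psi(\rho)=-m/2$, and $\psi\ge0$ on $[1/2,\infty)$. As in Lemma 2.2, validity for the objective $\psi(x_i)$ forces $P(\rho e_i)>m/2$. So a penalty valid for all smooth members of $\mathcal F$ obeys our lower bounds with the constants halved.

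## 4. General Box

If a side has length 1, its integer points lie on the boundary, and the gradient of a penalty need not vanish there. Suppose that $X$ has $n_0$ sides of length 1 and $n_1$ longer sides. For $j=0,1$ put $\Gamma_j=\Gamma(n_j,\min(n_j,k^2))$, with $\Gamma_j=0$ if $n_j=0$. Let
$$\Gamma^*=\Gamma_1+\min(n_0L,\ \Gamma_0).$$

**Theorem 4.1.** *(i) Every differentiable penalty of order $k$ that is valid for $f_0$ has $\beta(P)\ge\Gamma^*/50$.*

*(ii) There is a $C^\infty$ penalty of order $k$, valid for all $f\in\mathcal F$, with $\beta(P)\le7000\,\Gamma^*$.*

*Proof.* (i) Let $\beta=\beta(P)$ be finite. Fixing some variables at zero increases neither the order nor the curvature, and preserves (2.1) for the other variables. Fixing the 0–1 variables and arguing as in Theorem 3.1(i) gives $\beta\ge\Gamma_1/24$.

If $n_0>0$, fix the other variables instead, and call the resulting function $R$. It vanishes at the vertices $0$ and $\mathbf 1$ of $[0,1]^{n_0}$, so (3.1) gives $\sum_i\partial_iR(0)\le\beta/2$. By (2.1) and Lemma 3.1,
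$$n_0m<\frac{\rho\beta}{2}+\frac{24\beta\,n_0m}{\Gamma_0},\qquad\text{that is,}\qquad 1<\beta\Big(\frac1{n_0L}+\frac{24}{\Gamma_0}\Big).$$
Thus $\beta\ge\min(n_0L,\Gamma_0)/25$. Averaging the two bounds proves (i).

(ii) On the longer sides use the penalty of Theorem 3.1(ii). On the 0–1 variables use either that construction or $2L\sum_ix_i(1-x_i)$, whichever has the smaller curvature. The quadratic has curvature $4n_0L$, and is at least $L$ times the distance to $\{0,1\}^{n_0}$.

Both penalties are nonnegative, and $d(x)$ is the larger of the distances in the two groups of variables. So their sum exceeds $Ld(x)-m$, and Lemma 2.1 applies. □

**Remark.** For a pure 0–1 problem, the classical quadratic penalty is thus optimal among penalties of order $k$, up to a constant factor, exactly when $K/\ln4K=O(L/m)$.

## 5. Bounded Cancellation

The coefficients in (3.5) can be large and of both signs. A method that bounds a function term by term, as interval arithmetic does, cannot exploit the resulting cancellation. We therefore also limit the sum of the curvatures of the terms.

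**Definition 5.1.** *Let $w\ge1$ and $B>0$. A function $P$ is of type $(k,w,B)$ if it is a finite sum of differentiable terms $P_\nu$, each depending on at most $k$ variables, such that*
$$\beta(P)\le B,\qquad\sum_\nu\beta(P_\nu)\le wB .$$

Put $\omega=1+\ln w$ and
$$K_w=\min(n,\ k^2,\ k\omega).$$
The next lemma is a Markov–Bernstein inequality under a weight constraint, of the kind used by Servedio, Tan and Thaler [2012] and Bogdanov and Williamson [2017]. The grouping of variables into blocks in Theorem 5.1(ii) also follows the literature on degree and weight.

**Lemma 5.1.** *Let $a=\sum_\nu a_\nu$, where $a_\nu(T)$ depends only on $T\cap S_\nu$ and $|S_\nu|\le k$. If $|a|\le M$ and $\sum_\nu\max|a_\nu|\le wM$, then (2.2) holds with $17k\omega$ in place of $K$.*

*Proof.* For complex $p$ we have $|\hat a(p)|\le wM(|p|+|1-p|)^k$. Let $F(\zeta)=\hat a(\sin^2\zeta)$ and $y=\operatorname{Im}\zeta$. Since
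$$|\sin\zeta|^2+|\cos\zeta|^2=\cosh2y\le e^{2y^2},$$
we get $|F|\le Me^{3\omega}$ on the strip $|y|\le\tau:=\sqrt{\omega/k}$. On the real line $|F|\le M$. By Hadamard's three-lines theorem, $|F|\le eM$ for $|y|\le\tau/(3\omega)=1/(3\sqrt{k\omega})$.

Cauchy's estimates now give $|F'|\le3e\sqrt{k\omega}\,M$ and $|F''|\le18ek\omega M$ on the real line. We have $F''(0)=2\hat a'(0)$. For $0<\zeta<\pi/2$ and $p=\sin^2\zeta$ we have $F'(\zeta)=2\sqrt{p(1-p)}\,\hat a'(p)$. The lemma follows because $9e<34$ and $(3e/2)^2<17$. □

**Theorem 5.1.** *Let $1\le k\le n$ and $w\ge1$, and let every side of $X$ have length at least 2.*

*(i) If a penalty of type $(k,w,B)$ is valid for $f_0$, then $B>\Gamma(n,K_w)/408$.*

*(ii) For an absolute constant $C$, there is a $C^\infty$ penalty of type $(k,w,C\,\Gamma(n,K_w))$ that is valid for all $f\in\mathcal F$.*

*Proof.* (i) Repeat the proof of Lemma 3.1, after subtracting from each term its own affine part at $0$. The functions $a-b$ and $c$ depend linearly on $R$. The bounds (3.3) hold for $P$ with $\beta=B$, and for each term with $\beta=\beta(P_\nu)$. So Lemma 5.1 applies to $a-b$ with $M=3B\rho^2/(2N)$, and to $c$ with $M=B\rho^2/2$.

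The rest of that proof works with any real number at least 1 in place of $K$. As in Theorem 3.1(i), we obtain
$$B>\Gamma(n,17k\omega)/24\ge\Gamma(n,k\omega)/408 .$$
Theorem 3.1(i) also gives $B>\Gamma(n,K)/24$. Since $K_w$ equals $K$ or $k\omega$, (i) follows.

(ii) Put
$$k'=\min(k,\lceil\omega/2\rceil),\qquad j=\lfloor k/k'\rfloor,\qquad n'=\lceil n/j\rceil,\qquad K'=\min(n',k'^2).$$
Then $\frac12\min(k,\omega)\le k'\le\min(k,\omega)$, $k/2\le jk'\le k$ and $n\le jn'\le2n$. It follows that $K_w/4\le jK'\le2K_w$. With $q=(L/m)\ln(4jK')$, we therefore have
$$B_0:=Lq\,n'/K'\le12\,\Gamma(n,K_w).$$

Split the indices into nonempty blocks $I_1,\dots,I_{n'}$ of size at most $j$. Let $\varphi$ be as in (3.6) with this $q$, and define
$$z_b(x)=\ln\Big(\frac1{|I_b|}\sum_{i\in I_b}e^{\varphi(x_i)}\Big),\qquad b=1,\dots,n'.$$
These functions are nonnegative and vanish on $X_I$, and $\max_bz_b(x)\ge2qd(x)-1-\ln j$. The gradient of log-sum-exp is a probability vector, and its Hessian form is the covariance under that vector. So its Lipschitz constant and its curvature are at most 1. Hence $\lambda(z_b)\le\pi q$ and, by (3.2), $\beta(z_b)\le2\pi^2q^2$.

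Take $\Psi$ and $H$ for the parameters $(n',k')$, and set
$$P(x)=\frac{2L}q\,H\big(z_1(x),\dots,z_{n'}(x)\big).$$
This is a penalty. By (3.4),
$$P(x)\ge Ld(x)-\frac{L(1+\ln(4jK'))}{2q}>Ld(x)-m,$$
so it is valid for all $f\in\mathcal F$. By (3.2), $\beta(P)\le764\pi^2B_0$.

Formula (3.5) splits $P$ into terms that involve at most $k'$ blocks, hence at most $k$ variables. It remains to add their curvatures.

First we bound the curvature of $M_l$. The product $U=\prod_au(y_a-t)$ satisfies $|\partial_a\partial_bU|\le\partial_aU$ and $\sum_a\partial_aU=-\partial_tU$. The last function has integral 1, so $\lambda(M_l)\le1$ and $\beta(M_l)\le l$. By (3.2), each function $M_l(z_{i_1}(x),\dots,z_{i_l}(x))$ has curvature at most $(k'+2)\pi^2q^2$.

Next we bound the coefficients $c_l$. Expand $\Psi(n'y)$ on $[0,1]$ in the shifted Chebyshev polynomials $T_l^*$. Each coefficient has modulus at most $2\Psi(n')$. By the recurrence $T^*_{l+1}=(4y-2)T^*_l-T^*_{l-1}$, the moduli of the monomial coefficients of $T_l^*$ sum to at most $7^l$. Hence $\sum_l|c_l|\le3\cdot7^{k'}\cdot41\,n'/K'$.

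Together these bounds give
$$\sum_\nu\beta(P_\nu)\le246\pi^2(k'+2)7^{k'}B_0 .$$
Since $7<e^2$ and $2k'\le\omega+2$, we have $(k'+2)7^{k'}\le C_1e^{2k'}\le C_1e^3w$ for an absolute constant $C_1$. This proves (ii). □

**Remark 1.** For $w=1$ we have $K_w=k$. So the least possible value of $\sum_\nu\beta(P_\nu)$ has order $(L^2/m)(n/k)\ln2k$. The improvement from $k$ to $k^2$ in Theorem 3.1 is due entirely to cancellation.

**Remark 2.** Let $A=n/K_w$. The ratio $\Gamma(n,K_w)/\Gamma(n,n)$ lies between $A/(1+\ln A)$ and $A$. Hence $B$ can reach the unrestricted optimum $O((L^2/m)\ln2n)$ if and only if $k=\Omega(\sqrt n)$ and $1+\ln w=\Omega(n/k)$.

## 6. Examples

In this section all sides of $X$ have length at least 2. We have not optimized the constants in the theorems, and better ones are available at the two ends of the range of $k$.

**Example 1** ($k=1$). A differentiable penalty of order 1 that is valid for $f_0$ satisfies
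$$nm<\sum_iP(\rho e_i)=P(\rho\mathbf 1)\le\beta(P)\rho^2/2,$$
so $\beta(P)>nL^2/(2m)$. The penalty $\mu\sum_i\sin^2\pi x_i$ is at least $4\mu d(x)^2$. By Lemma 2.1 it is valid as soon as $\mu>L^2/(16m)$, and its curvature is $2\pi^2\mu n$. So the condition $\mu>8\max|f|$ of Zhang, Gao and Zhu is not needed for validity, and their other threshold is within a factor $\pi^2/4$ of the best possible among all separable penalties.

**Example 2** ($k=n$). Let $q=L\ln(2n)/(2m)$ and
$$P(x)=\frac L{2q}\ln\Big(\frac1n\sum_{i=1}^n\cosh(q\sin\pi x_i)\Big).$$
Since $\cosh y>e^{|y|}/2$, we have $P(x)>Ld(x)-m$. The function $\ln\cosh(q\sin\pi t)$ satisfies the derivative bounds in (3.6). So (3.2) gives $\beta(P)\le\pi^2Lq<5(L^2/m)\ln2n$.

The table lists the optimal orders of growth as $n\to\infty$.

| $k$ | $\lambda(P)/L$ | $\beta(P)\,m/L^2$ | $\sum_\nu\beta(P_\nu)\,m/L^2$ |
|---|---|---|---|
| fixed | $n$ | $n$ | $n$ |
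| $n^{1/4}$ | $n^{1/2}$ | $n^{1/2}\ln n$ | $n^{3/4}\ln n$ |
| $n^{1/2}$ | $1$ | $\ln n$ | $n^{1/2}\ln n$ |
| $n$ | $1$ | $\ln n$ | $\ln n$ |

These are bounds on the penalty, and we make no claim about the running time of a particular algorithm. They are also specific to the maximum norm, in which $L$ and the widths of boxes are measured. In the Euclidean norm, (2.1) forces curvature above $L^2/(2m)$, and the penalty of Example 1 already attains that order.
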